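# How to Buy Advice from a Salesman

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker with no prior commits to a way of using repeated advice. The advisor collects a commission on each bet that is placed. Commissions are hidden, nonnegative, not all zero, and independent of time and outcomes. The advisor has correct beliefs and maximizes his expected commissions. We determine how much of the value of his information the decision maker can secure, in expectation and in the long run, in the worst finite decision problem.

With $K$ hidden commission rates, each applying to its own family of bets, the best share is exactly $1/(K+1)$. The smallest per-period loss that can be guaranteed regardless of the number of bets is exactly $1/e$ times the upper bound on payoffs. Each guarantee holds for every stochastic process and every best response, uses no payments, and requires only a fixed budget. Neither can be improved by paying the advisor or by lifting the budget. If a bet may carry commissions from several of $K$ sponsors, the best share can be arbitrarily close to $2^{-K}$.

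## 1 Introduction

A decision maker (DM) must repeatedly choose among risky bets, and has no model of the process behind their payoffs. An advisor understands this process, but earns his living from commissions. The sponsor of each bet pays him whenever the DM takes it, and the DM cannot see these payments. How much of the value of the advisor's information can the DM obtain?

Gradwohl and Salant (2011) study an advisor who is paid only by the DM. They show that if he does not overestimate his advice, the DM can obtain almost all of its value while risking a fixed budget. Their strategy compares the advisor's claims with the results. Commissions create a difficulty that this comparison does not detect.

**Example 1.1** A single bet pays $1$ or $-1$ according to a fair coin. The advisor sees the coin in advance, so his information is worth $1/2$ per period. Suppose the DM follows every recommendation with a claimed value of at least $\beta$, as long as claims agree with results.

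The advisor can recommend the bet in all winning periods and in a fraction $\frac{1-\beta}{1+\beta}$ of the losing ones, always claiming the value $\beta$. These claims are accurate. For small $\beta$ he nearly doubles his commissions, and the DM earns less than $\beta$ per period. A large $\beta$ has its own cost, since it turns away advisors whose information gives only a modest edge. $\diamondsuit$

The advisor in this example profits from appearing less informed than he is. To remove this temptation, the DM must give him as much business as he would get by pretending.

**Example 1.2** Suppose instead that the DM uses rare random trials to measure how many bets the advisor *could* sell at a small average profit. The DM lets him sell half that number, in periods of his choice, and rewards profits with a few extra sales.

The advisor of Example 1.1 earns a quota of about half the periods, and does best to spend it on winners. An advisor with a modest edge in every period earns the same quota, and the DM obtains half the value of his information. $\diamondsuit$

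With several bets, the DM does not even know what counts as "as much business." Our results identify the cost of this ignorance. They concern a DM who can commit and an advisor with correct beliefs whose commissions depend only on the bet taken. Guarantees are in expectation, up to an arbitrarily small loss per period and an additive constant.

(1) Suppose the bets fall into $K$ families, with known relative commissions inside each family and a hidden rate for each. The DM can secure a share $1/(K+1)$ of the first-best payoff. No larger share is possible, even with $K$ bets on fair coins. In particular, disclosing the commissions always makes one half attainable.

(2) Normalize payoffs to be at most $1$. With any number of bets, the DM can keep his loss relative to the first-best to $1/e$ per period, and no smaller constant works in all problems. More generally, let $g$ be nondecreasing and right-continuous with $g(0)=0$. The DM can secure, in every problem, an amount $g(v)$ for each period in which the advice is worth $v$ if and only if $\int_{(0,1]} dg(v)/v\le 1$.

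(3) If each bet may carry commissions from several of $K$ sponsors, then there are still only $K$ hidden rates, but the best share can fall arbitrarily close to $2^{-K}$.

The positive results allow arbitrary dependence over time. The DM makes no payments, sees outcomes only when he bets, and does not know the horizon. His total loss is bounded by a constant, however the advisor behaves and whatever he believes. The negative results hold even for a DM who sees every outcome, has no budget, may pay the advisor, and may select among the advisor's best responses.

Section 2 sets up the model, and Section 3 contains the results. Section 4 discusses extensions and open questions. The proofs of the positive results are completed in the appendix.

### 1.1 Related literature

The betting problem and the fixed-budget requirement come from Gradwohl and Salant (2011). Olszewski and Pęski (2011) and Chassang (2013) also design long-run contracts for a principal who knows little about the environment, and use payments to provide incentives. Our reward for new highs in profit is an in-kind relative of the limited-liability schemes that Chassang studies. Unlike Gradwohl and Salant, we require correct beliefs for the payoff guarantee, and we bound expected payoffs. Inderst and Ottaviani (2012) study commissions and their disclosure in a Bayesian model. The pooling in Example 1.1 is that of Kamenica and Gentzkow (2011).

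Quotas are a known way to neutralize an agent's bias; see Jackson and Sonnenschein (2007), Chakraborty and Harbaugh (2007), and Frankel (2014, 2016). Bergemann, Gan and Li (2026) show that quota rules are robustly optimal when both the bias of a sender and his available information are unknown. Their receiver knows the prior and observes the sender's experiment. Our DM has neither advantage, so the size of each quota must be elicited from the advisor.

The closest work is Guo and Shmaya (2023). Their agent proposes projects once and can hide some, and both parties' payoffs from a proposed project are verifiable. Their optimal mechanism gives an agent who reveals several projects exactly what he would get from his best single proposal. Our quota builds on this principle, and the factor one half for $K=1$ is already visible in their two-project example. Our contribution concerns an agent whose own payoffs are hidden.

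The lottery with density $1/\theta$ on $[1/e,1]$ is borrowed from the pricing rule of Bergemann and Schlag (2008). Kleinberg and Kleinberg (2018) obtain constant-factor guarantees for delegated search with a known distribution. Lipnowski and Ramos (2020) study repeated delegation with a prior, and He et al. (2026) study one-shot delegation without one, for a given bias. We also use review blocks, as in Radner (1985), and importance-weighted estimates, as in Auer et al. (2002).

## 2 Model

**Nature.** Nature is an arbitrary stochastic process $(s_t,r_t)_{t\ge1}$ of signals and states, both taking values in finite sets. It is unaffected by the players' choices and random draws.

**Decision maker.** In period $t$ the DM chooses an action $z_t$, which is either a bet in a finite set $Z$ or staying out, denoted $\varnothing$. He receives $u(z_t,r_t)\in[-a,1]$, where $a\ge1$ and $u(\varnothing,\cdot)=0$. He observes $r_t$ only if he bets. He knows $u$ but not Nature's process.

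**Advisor.** The advisor knows the law of Nature's process. He observes $s_t$ at the start of period $t$ and $r_t$ at its end. Let
$$\mu_t(z)=E\big[u(z,r_t)\mid s_1,r_1,\dots,s_{t-1},r_{t-1},s_t\big],\qquad \mathrm{val}_t=\max_{z\in Z\cup\{\varnothing\}}\mu_t(z)\in[0,1].$$
The signals may be partially informative or useless.

**Commissions.** The advisor receives $w(z_t)\ge0$ in period $t$, where $w(\varnothing)=0$. The set $Z$ is partitioned into nonempty families $Z_1,\dots,Z_K$ and a possibly empty set $Z_0$ of commission-free bets. Each bet in a family has a known *load* $\ell(z)\in(0,1]$, and the largest load in each family is $1$. All other actions have load $0$.

A schedule $w$ is *admissible* if it vanishes on $Z_0$ and
$$w(z)=w_k\,\ell(z)\quad\text{for } z\in Z_k,$$
for some rates $w_1,\dots,w_K\ge0$ that are not all zero. Only the advisor knows the rates. Disclosed commissions correspond to $K=1$. Commissions are *fully hidden* if every bet forms its own family.

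**Interaction.** The DM commits to a strategy. In each period he may announce the result of a finite lottery. The advisor then sends a message from a finite set specified by the strategy, and the DM chooses an action, possibly at random. The advisor sees the action and the DM's draws afterwards.

**Payoffs.** The payoffs up to period $T$ are $P_T=\sum_{t\le T}u(z_t,r_t)$ for the DM and $A_T=\sum_{t\le T}w(z_t)$ for the advisor. A *best response* for horizon $T$ maximizes $E[A_T]$. One exists because the advisor's problem is finite.

## 3 Analysis

**First-best payoff.** A DM with the advisor's information could earn $E\sum_{t\le T}\mathrm{val}_t$. For a bounded function $g$ on $[0,1]$, let
$$G_T=E\sum_{t\le T}g(\mathrm{val}_t).$$
The function $g(v)=cv$ represents a *share* $c$ of the first-best. The function $g(v)=v-\rho$ represents a loss of $\rho$ per period.

**Attainability.** The function $g$ is *attainable* if for every $\gamma>0$ there are constants $m,C$ and a strategy of the DM with two properties.

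- *Fixed budget.* $P_t\ge-m$ for all $t$, whatever the messages, states and random draws.
- *Guarantee.* $E[P_T]\ge G_T-\gamma T-C$ for every process, admissible schedule, horizon $T$ and best response.

### 3.1 Possibility results

**Theorem 3.1** *In every decision problem with $K$ families, the share $1/(K+1)$ is attainable.*

**Theorem 3.2** *Let $\pi$ be a probability measure on $[0,1]$. In every decision problem, even with fully hidden commissions, the function*
$$g_\pi(v)=\int_{[0,v]}\theta\,d\pi(\theta)$$
*is attainable. In particular, the density $1/\theta$ on $[1/e,1]$ attains $\max\{v-1/e,0\}$.*

The two theorems use the same outer strategy. It repeatedly runs a *block rule*, which is a strategy of the DM for $L$ periods.

**DM's strategy.** Fix a block rule and parameters $0<\alpha\le1/(2a)$ and $h>0$. Time is divided into rounds. Each round consists of a block of $L$ periods followed by $\lceil\alpha L\rceil$ bonus periods. Let $X_t$ be the DM's total payoff from block periods up to $t$, and let $\bar X_t=\max_{0\le t'\le t}X_{t'}$.

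- In each block the DM runs a fresh copy of the block rule. The advisor may decline the block in his first message, in which case the DM stays out throughout it.
- In a bonus period the DM takes any bet the advisor names, provided the total number of bonus bets remains at most $\alpha\bar X_t$.
- The DM quits forever as soon as $X_t<(1-\alpha)\bar X_t-h$.

Only a loss can trigger quitting, and a loss is at most $a$. Hence $X_t\ge(1-\alpha)\bar X_t-h-a$ at all times. Bonus bets cost at most $a\alpha\bar X_t$, so
$$P_t\ \ge\ (1-2a\alpha)\bar X_t-h-a\ \ge\ -(h+a).\tag{1}$$
The strategy therefore has a fixed budget.

The bonus lets the DM reward profits without knowing which bet the advisor likes. As a result, it is enough to find one nearly optimal behavior in each block that is good for the DM. The next lemma makes this precise.

Rescaling $w$ does not change best responses, so for the positive results we normalize $\max_z w(z)=1$. For a block rule played once, let $U^*$ be the advisor's maximal expected commission.

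**Lemma 3.3** *Let $g$ take values in $[0,1]$. Suppose that for every $\eta\in(0,1)$ there is $\kappa\in(0,1]$ such that for every $\epsilon\in(0,1)$ there is a block rule of length $L\ge1/\epsilon$ with the following property. For every process and normalized admissible schedule, the advisor has a strategy whose expected commission $U$ and expected payoff $P$ to the DM satisfy*
$$\text{(B1)}\ \ U\ge U^*-\epsilon L,\qquad \text{(B2)}\ \ P\ge G_L-\eta L,\qquad \text{(B3)}\ \ P\ge\kappa U-\epsilon L.$$
*Then $g$ is attainable.*

**The quota rule.** This rule proves Theorem 3.1. Let $c=1/(K+1)$, and let $\kappa,\delta$ be small. The block consists of $n$ sessions of $M$ periods each.

In every period the advisor submits a recommendation in $Z\cup\{\varnothing\}$ and a *showcase* $y^k_t\in Z_k\cup\{\varnothing\}$ for each family $k$. The DM then draws one of $K+1$ outcomes. For each $k$, with probability $\delta$ he *audits* family $k$ by taking $y^k_t$. With probability $1-K\delta$ he considers the recommendation.

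The *score* of family $k$ in a session is
$$\sigma_k=\min\Big\{\Lambda_k,\ \frac{\hat V_k}{\kappa}-\Lambda_k\Big\},\qquad \Lambda_k=\sum_t\ell(y^k_t),\qquad \hat V_k=\frac1\delta\sum_{t:\ k\text{ audited}}u(y^k_t,r_t),$$
where the sums run over the session. Thus showcased load counts in full when its estimated profit is at least $2\kappa$ per unit.

The *quota* of family $k$ is $3\delta L$ plus $c$ times the sum of its scores in the completed sessions of the block. The DM follows a considered recommendation in $Z_k$ if the total load of non-audit bets from $Z_k$ in the block, including this one, is within the quota. Otherwise he refuses it and stays out. He follows every considered recommendation in $Z_0\cup\{\varnothing\}$.

To see where $K+1$ comes from, think of each period as $K+1$ equal slots. The advisor can use one slot for the bet that is best for the DM. He can use one more slot per family to fill the rest of that family's quota with showcased bets, which do no harm on average. Serving the DM then costs him almost no commissions, whatever his rates.

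**The hurdle rule.** This rule proves Theorem 3.2. At the start of the block the DM draws $\theta$ from $\pi$. If $\theta<2\kappa$, he stays out for the block. Otherwise he announces the *hurdle* $\vartheta=\kappa(\lfloor\theta/\kappa\rfloor-1)$, together with an independent integer $j$ that is uniform on $\{1,\dots,n\}$.

The *surplus* is the sum of $u(z_t,r_t)-\vartheta$ over the bets taken so far in the block. The DM follows every recommendation while the surplus exceeds $-jH$, where $H$ is a constant, and stays out thereafter.

An advisor facing this rule has no reason to leave idle a period in which some bet clears the hurdle. The random allowance $jH$ ensures that he loses little by keeping a margin for the noise that such bets add.

### 3.2 Impossibility results

We now give the DM more instruments. He may lose any amount and observe every state at the end of its period. He may also make nonnegative payments, which are added to the advisor's payoff and subtracted from his own.

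Call $g$ *weakly attainable* if for every $\gamma>0$ there are a horizon $T$ and such a strategy with the following property: for every process and admissible schedule, *some* best response gives the DM an expected net payoff of at least $G_T-\gamma T$. Every attainable function is weakly attainable.

**Lemma 3.4** *Consider advisors $1,\dots,n$ for whom signal-state pairs are i.i.d. over time, with a common distribution of states. Suppose the signal of advisor $j$ includes that of advisor $j-1$. Let $w^2,\dots,w^n$ be admissible, and let $g$ be weakly attainable. Then there are one-period rules $\phi^j$, mapping the signal of advisor $j$ to a lottery over actions, such that:*

*(i) the rule $\phi^j$ earns the DM at least $\hat g_j$, the expectation of $g(\mathrm{val}_t)$ for advisor $j$;*

*(ii) $w^j\cdot x^j\ge w^j\cdot x^{j-1}$ for $j\ge2$, where $x^j_z$ is the unconditional probability of bet $z$ under $\phi^j$.*

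*Proof.* Fix $\gamma\le1$ and the corresponding horizon and strategy. Take any admissible $w^1$. Give advisor $j$ the schedule $w^j/\gamma$, and select a best response that delivers the guarantee. Define
$$\phi^j(z\mid s)=\frac1T\sum_{t\le T}\Pr[z_t=z\mid s_t=s].$$
Given $s_t$, the action $z_t$ is independent of $r_t$. So $\phi^j$ earns the DM's average gross payoff, which is at least $\hat g_j-\gamma$.

Gross payoffs are at most $1$, so the guarantee bounds the expected payment per period by $B=2+\sup|g|$. Advisor $j$ could ignore his extra information and imitate advisor $j-1$, and would then receive nonnegative payments. Therefore
$$w^j\cdot x^j/\gamma+B\ \ge\ w^j\cdot x^{j-1}/\gamma .$$
Let $\gamma\to0$ along a sequence on which the rules converge. $\blacksquare$

**A ladder of advisors.** For $\nu\in\{0,1\}$ and $a>\nu$, consider $n$ bets whose payoffs are independent, take the values $1$ and $-a$, and have mean $-\nu$. Fix $0<\theta_1<\dots<\theta_n\le1$.

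Independently across bets, a *warning* about bet $k$ is issued with total probability $(\theta_k+\nu)/(a+\theta_k)$, and only when that bet loses. This is possible because the probability of a loss is $(1+\nu)/(a+1)$. Without a warning, bet $k$ has mean $\theta_k$.

Advisor $j$ sees the warnings about bets $1,\dots,j$. For him $\mathrm{val}_t\le\theta_j$, with equality when there is no warning about bet $j$.

Suppose commissions are fully hidden, and apply Lemma 3.4 with $w^j(k)=\max\{1-\theta_k/\theta_j,0\}$. Put
$$m_j=\sum_{k\le j}x^j_k,\qquad V_j=\sum_{k\le j}\theta_kx^j_k,\qquad m_0=V_0=\hat g_0=0 .$$
Part (i) gives $V_j\ge\hat g_j$. Part (ii) reads
$$m_j-V_j/\theta_j\ \ge\ m_{j-1}-V_{j-1}/\theta_j,$$
which also holds trivially for $j=1$. Summing gives $m_n\ge\sum_j(V_j-V_{j-1})/\theta_j$. The coefficient of every $V_j$ in this sum is positive, so
$$1\ \ge\ m_n\ \ge\ \sum_{j=1}^n\frac{\hat g_j-\hat g_{j-1}}{\theta_j}.\tag{2}$$

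**Theorem 3.5** *Let there be $K$ bets with fully hidden commissions, let the states be $\{-1,1\}^K$, and let $u(k,r)=r_k$. No share $c>1/(K+1)$ is weakly attainable, even if the states are known to be i.i.d. uniform.*

*Proof.* Use the ladder with $n=K$, $a=1$, $\nu=0$ and $\theta_j=\delta^{K+2-j}$, where $0<\delta<2^{-K}$. Then $c\theta_j(1-\theta_j)\le\hat g_j\le c\theta_j$, so (2) gives $m_K\ge Kc(1-2\delta)$.

Include one more advisor in the application of Lemma 3.4. His commission is $1$ on every bet. He sees all warnings, and also a *tip* that is issued with total probability $\delta$ and only when all bets win. By the lemma, his rule earns at least $c\delta$ and bets with probability at least $m_K$.

The probability of some warning is at most $K\delta^2$. Let $Q$ be the event that there is neither a tip nor a warning. Since a tip excludes warnings,
$$E[r_k\mathbf 1_Q]=\theta_k\Pr[\text{no warning}]-\delta\ \le\ -\delta(1-\delta).$$
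So every bet has conditional mean at most $-\delta(1-\delta)$ on $Q$. The probability that $Q$ occurs and the rule bets is at least $m_K-\delta-K\delta^2$. Hence
$$c\delta\ \le\ \delta+K\delta^2-\delta(1-\delta)\,(m_K-\delta-K\delta^2).$$
Dividing by $\delta$ and letting $\delta\to0$ yields $c\le1-Kc$. $\blacksquare$

The same ladder shows that random hurdles exhaust the monotone, right-continuous guarantees that hold for any number of bets.

**Theorem 3.6** *Suppose $g$ is weakly attainable in every decision problem with $n$ bets and fully hidden commissions. Then for all $0<\theta_1<\dots<\theta_n\le1$,*
$$\frac{g(\theta_1)}{\theta_1}+\sum_{j=2}^n\frac{g(\theta_j)-g(\theta_{j-1})}{\theta_j}\ \le\ 1.\tag{3}$$
*Consequently, with fully hidden commissions and for either notion of attainability:*

- *A nondecreasing, right-continuous $g$ with $g(0)=0$ is attainable in every decision problem if and only if $\int_{(0,1]}dg(v)/v\le1$.*
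- *The least $\rho$ for which $v-\rho$ is attainable in every decision problem is $1/e$.*

*Proof.* Take $\nu=0$ and let $a\to\infty$. The probability of a warning vanishes, so $\hat g_j\to g(\theta_j)$, and (2) gives (3).

For the first consequence, apply (3) to the dyadic grids of $(0,1]$. By monotone convergence, the sums increase to $\int_{(0,1]} dg(v)/v$. Conversely, if this integral is at most $1$, let $d\pi=dg(v)/v$ on $(0,1]$ and put the remaining mass at $0$. Then $g=g_\pi$, and Theorem 3.2 applies.

For the second, take $\rho\in(0,1)$ and $\theta_j=\rho^{1-j/n}$. Inequality (3) becomes $n(1-\rho^{1/n})\le1$, that is, $\rho\ge(1-1/n)^n$. This bound tends to $1/e$, which Theorem 3.2 attains. $\blacksquare$

**Overlapping sponsors.** In Theorem 3.1, each commission depends on a single hidden rate. Suppose instead that each bet has a known vector of loads $\ell(z)\in\mathbb R^K_+$. The admissible schedules are now the nonzero functions $w(z)=\omega\cdot\ell(z)$ with $\omega\in\mathbb R_+^K$. Lemma 3.4 still applies, since its proof requires only that admissible schedules can be rescaled.

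**Theorem 3.7** *For every $K$ and every $c>2^{-K}$, there is a decision problem with $K$ overlapping sponsors in which the share $2^{-K}$ is attainable and the share $c$ is not weakly attainable.*

*Proof.* Identify the $n=2^K$ bets with the binary strings of length $K$, in lexicographic order. Let $[z]_k$ be the integer whose binary digits are $z_1,\dots,z_{k-1}$, with $[z]_1=0$. For a small $\epsilon>0$, define the loads of bet $z$ and the rates of advisor $j$ by
$$\ell_k(z)=(1-z_k)\,\epsilon^{-[z]_k},\qquad \omega^j_k=j_k\,\epsilon^{[j]_k}.$$
Then $w^j(j)=0$. If $z<j$, the first position at which the two strings differ contributes $1$ to $w^j(z)$. Earlier positions contribute $0$, and each later one contributes at most $\epsilon$. Thus
$$1\le w^j(z)\le1+K\epsilon\qquad\text{for all }z<j.\tag{4}$$

Number the bets $1,\dots,n$ in this order. Apply Lemma 3.4 with these schedules to the ladder with $\nu=1$, $a>2$ and $\theta_j=\delta^{n+1-j}$. Writing $c'=c(1-2/a)$, part (i) gives
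$$c'\theta_j\ \le\ \theta_jx^j_j+\delta\theta_j-\sum_{z>j}x^j_z .$$
Let $\delta\to0$ along a sequence on which all $x^j$ converge. In the limit, (ii) still holds, $x^j_j\ge c'$, and $x^j_z=0$ for $z>j$.

With $m_j=\sum_z x^j_z$, part (ii) and (4) give $(1+K\epsilon)(m_j-x^j_j)\ge m_{j-1}$. Hence $m_j\ge m_{j-1}+c'-K\epsilon$, and so $1\ge2^K(c'-K\epsilon)$. This is false when $a$ is large and $\epsilon$ is small.

Finally, the last bet is commission-free. Treating each of the other $2^K-1$ bets as a family, Theorem 3.1 attains the share $2^{-K}$. $\blacksquare$

## 4 Concluding comments

**Discounting and partial alignment.** The proof of Lemma 3.3 constructs a reference strategy for the advisor that does not depend on the horizon. Let $A^\circ_T$ be its commission. For normalized $w$, the proof shows that every strategy of the advisor satisfies, for every $T$,
$$E[P_T]\ \ge\ G_T-\gamma T-C+\frac{E[A_T]-E[A^\circ_T]}{\alpha}.\tag{5}$$

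Multiply (5) by $(1-\beta)^2\beta^{T-1}$ and sum over $T$. If both parties discount by $\beta$ and the advisor best responds, the DM's average discounted payoff falls short of the discounted benchmark by at most $\gamma+(1-\beta)C$.

The guarantee also survives if the advisor maximizes $E[A_T+\lambda P_T]$ for an unknown $\lambda>0$. His best response then does at least as well as the reference strategy either in commissions or in the DM's payoff. In the first case, apply (5) to the best response. In the second, apply it to the reference strategy.

**Open questions.** With $n\ge2$ bets and fully hidden commissions, the best per-period loss in the worst decision problem lies between $(1-1/n)^n$ and $1/e$. We have not determined its exact value. We also do not know whether $K$ overlapping sponsors always permit a positive share that depends only on $K$. Finally, the budgets in our proofs are large, and we have not tried to minimize them.

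## 5 Appendix

We use the following standard bound twice.

**Lemma 5.1** *Let $Y_1,Y_2,\dots$ be adapted random variables with $|Y_i|\le B$, and let $0<d\le B$. Suppose that, given the past, each $Y_i$ is either surely zero or has mean at least $d$. Then after any stopping time, the probability that the partial sums ever fall by $y$ or more from their value at that time is at most $e^{-yd/B^2}$.*

*Proof.* Let $\lambda=d/B^2$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ shows that $\exp(-\lambda\sum_{i\le n}Y_i)$ is a supermartingale. Apply the maximal inequality for nonnegative supermartingales. $\blacksquare$

### 5.1 Proof of Lemma 3.3

Fix $\gamma\le1$. Set $\eta=\gamma/3$ and $\alpha=\gamma/(9a)$, and take the corresponding $\kappa$. Choose $\epsilon$ so that $2\epsilon+4\epsilon/(\kappa\alpha)\le\gamma/3$, and take the corresponding block rule. We choose $h$ below. The budget was verified in (1). It remains to prove (5), whose last term is nonnegative for a best response.

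Conditional on Nature's history before block $j$, the next $L$ periods form a process. Let $U^*_j,U_j,P^{(j)},G^{(j)}$ be the quantities in (B1)–(B3) for this process. They depend only on Nature's history, so their distribution is the same under all strategies of the advisor. Let $n$ be the number of rounds completed by period $T$.

*An upper bound on commissions.* Commissions are nonnegative, so declining a block or being dismissed during it cannot raise its conditional expected commission above $U_j^*$. An incomplete round adds at most $L$ in block commissions. Bonus bets add at most $\alpha\bar X_T$ in total. Every strategy therefore satisfies
$$E[A_T]\ \le\ E\sum_{j\le n}U^*_j+L+\alpha E[\bar X_T].\tag{6}$$

*The reference strategy.* In block $j$ the advisor plays the strategy given by the hypothesis if $P^{(j)}\ge\epsilon L$, and declines otherwise. In bonus periods he names a bet with commission $1$.

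First suppose that the DM never quits. In a declined block, (B3) gives $U_j\le2\epsilon L/\kappa$. Hence in every block, played or declined, the conditional expected commission is at least $U_j^*-3\epsilon L/\kappa$. Likewise, the DM's conditional expected payoff is at least $G^{(j)}-(\eta+\epsilon)L$.

A block raises $\lfloor\alpha\bar X\rfloor$ by at most $\lceil\alpha L\rceil$. So at the end of each round the advisor has collected $\lfloor\alpha\bar X\rfloor\ge\alpha X-1$ bonus commissions.

Next we bound the probability that the quitting condition is ever met. Let $S_j$ be the value of $X$ after block $j$, with $S_0=0$, and let $\bar S_j=\max_{i\le j}S_i$. Lemma 5.1 applies to the block payoffs with $B=aL$ and $d=\epsilon L$. Put $\lambda=d/B^2$.

For an integer $i\ge0$, the probability that $S$ reaches at least $i$ and later falls to $(1-\alpha)i-y$ or below is at most $e^{-\lambda(\alpha i+y)}$. Choose $y>0$ so that these bounds sum over $i$ to at most $\epsilon$. Outside these events, taking $i=\lfloor\bar S_j\rfloor$ gives
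$$S_j\ge(1-\alpha)\bar S_j-y-1\qquad\text{for all }j.$$
During round $j+1$ we have $X_t\ge S_j-aL$ and $\bar X_t\le\bar S_j+L$. Thus with $h=y+1+2aL$, the DM quits with probability at most $\epsilon$. This choice of $h$ is independent of the process, the schedule and the horizon.

Quitting costs the advisor at most $T$. Therefore
$$E[A^\circ_T]\ \ge\ E\sum_{j\le n}U^*_j-\frac{4\epsilon T}{\kappa}+\alpha\Big(E\sum_{j\le n}G^{(j)}-(\eta+\epsilon)T\Big)-1.\tag{7}$$

*Combining the bounds.* At most $(\alpha+\epsilon)T+2L$ of the first $T$ periods lie outside the first $n$ blocks. Since $g\le1$,
$$E\sum_{j\le n}G^{(j)}\ \ge\ G_T-(\alpha+\epsilon)T-2L .$$
By (1) and $\bar X_T\le T$, we also have $P_T\ge\bar X_T-2a\alpha T-h-a$. Subtracting (7) from (6) and using these two facts gives
$$E[P_T]\ \ge\ G_T-\Big(\eta+3a\alpha+2\epsilon+\frac{4\epsilon}{\kappa\alpha}\Big)T-C+\frac{E[A_T]-E[A_T^\circ]}{\alpha},$$
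where $C=h+a+2L+(L+1)/\alpha$. The expression in parentheses is at most $\gamma$, which proves (5). $\blacksquare$

### 5.2 Proof of Theorem 3.1

We verify (B1)–(B3) for the quota rule and $g(v)=cv$. Set
$$\kappa=\frac\eta4,\qquad \delta=\frac{\min\{\epsilon,\eta\}}{7K},\qquad M=\Big\lceil\frac{a^2}{\kappa^2\delta^3}\Big\rceil .$$
Every score is bounded in absolute value by $B=M+aM/(\delta\kappa)$. With $L=nM$, choose $n\ge1/\delta$ so large that
$$2B\sqrt n\le\delta L\qquad\text{and}\qquad \frac{4KB^2n}{(\delta L)^2}\le\delta.\tag{8}$$

*Optimal showcases.* Fix a session and condition on Nature's history before it. A *plan* for family $k$ selects its showcases as a function of the advisor's observations of Nature and the session's earlier audit draws. These inputs are unaffected by messages, so plans for different families can be run side by side. Given the past, any strategy of the advisor induces a mixture of plans for each family.

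Choose a plan that maximizes the expected score of family $k$. Let $\sigma^*_k$ be this maximum. It is nonnegative, since showcasing nothing scores zero. For this plan let
$$q_k=E[\Lambda_k],\qquad v_k=E[\hat V_k]=E\sum_t\mu_t(y_t^k).$$
The definition of the score gives $\sigma^*_k\le q_k$ and $\sigma_k^*\le v_k/\kappa-q_k$. Thus
$$0\le\sigma^*_k\le q_k\le M,\qquad v_k\ge\kappa q_k.\tag{9}$$

Let $e_t$ be a bet maximizing $\mu_t$ if $\mathrm{val}_t\ge2\kappa$, and let $e_t=\varnothing$ otherwise. Let $p_k$ be the expected total load in the session of those $e_t$ that lie in $Z_k$.

Consider the plan that showcases exactly these bets. Under it, $V=\sum_t\mu_t(y^k_t)$ is at least $2\kappa\Lambda_k$, so $\sigma_k\ge\Lambda_k-|\hat V_k-V|/\kappa$. The difference $\hat V_k-V$ is a sum of $M$ martingale differences, each with variance at most $a^2/\delta$. Hence
$$\sigma^*_k\ \ge\ p_k-\frac a\kappa\sqrt{\frac M\delta}\ \ge\ p_k-\delta M.\tag{10}$$

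*The best possible commission.* Index sessions by $i$, and define
$$\bar U=c\sum_kw_k\,E\sum_i\sigma^*_{k,i}\ \le\ L .$$
Under any strategy, the conditional mean of $\sigma_{k,i}$ is at most $\sigma^*_{k,i}$. Subtracting conditional means from the scores gives a martingale. By Doob's $L^2$ inequality and (8), the expected maximum of its absolute value is at most $2B\sqrt n\le\delta L$.

Since $\sigma^*_{k,i}\ge0$, the largest quota that family $k$ ever has is at most $4\delta L+cE\sum_i\sigma^*_{k,i}$ in expectation. Audits yield expected commissions of at most $K\delta L$. As every $w_k\le1$,
$$U^*\le\bar U+5K\delta L.\tag{11}$$

*A nearly optimal strategy.* In each session the advisor uses the optimal plan for every family. Let
$$\beta_k=\max\{\sigma^*_k-p_k,0\}/q_k,$$
with $\beta_k=0$ if $q_k=0$. By (9), $\beta_k\in[0,1]$.

In each period he uses an independent private lottery. He recommends $e_t$ with probability $c$, the showcase $y_t^k$ with probability $c\beta_k$ for each $k$, and $\varnothing$ otherwise. This is feasible because $(K+1)c=1$. His messages do not depend on refusals.

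Let $D_{k,i}$ be the load from family $k$ that he recommends in the non-audit periods of session $i$. Its conditional mean is
$$(1-K\delta)\,c\,(p_k+\beta_kq_k)=(1-K\delta)\,c\max\{\sigma^*_k,p_k\}.\tag{12}$$
By (10), $D_{k,i}-c\sigma_{k,i}$ has conditional mean at most $\delta M$. Its absolute value is at most $2B$.

Apply Kolmogorov's inequality to the centered sums. By (8), with probability at least $1-\delta$, all partial sums of $D_{k,i}-c\sigma_{k,i}$ are at most $2\delta L$ for every family. The current session adds a load of at most $M\le\delta L$. The initial quota is $3\delta L$, so on this event no recommendation is refused. Refusals therefore reduce each party's expected payoff by at most $\delta L$.

*Verifying the conditions.* By (12),
$$U\ge(1-K\delta)\bar U-\delta L\ge\bar U-(K+1)\delta L.$$
With (11) this gives $U\ge U^*-(6K+1)\delta L$, which implies (B1).

Ignoring refusals, the DM's conditional expected payoff in a session is
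$$(1-K\delta)\,c\,\Big(E\sum_t\mu_t(e_t)+\sum_k\beta_kv_k\Big)+\delta\sum_kv_k.\tag{13}$$
We have $v_k\ge0$ and $\mu_t(e_t)\ge\mathrm{val}_t-2\kappa$. Hence $P\ge G_L-(2\kappa+(K+1)\delta)L$, which implies (B2).

Finally, $\mu_t(e_t)\ge\kappa\ell(e_t)$ and $v_k\ge\kappa q_k$. So (13) is at least $\kappa$ times the sum of (12) over families. Since $U\le E\sum_{k,i}D_{k,i}+K\delta L$, we obtain $P\ge\kappa U-(K+1)\delta L$, which implies (B3). Lemma 3.3 completes the proof. $\blacksquare$

### 5.3 Proof of Theorem 3.2

We verify (B1)–(B3) for the hurdle rule and $g=g_\pi$. Set $\kappa=\eta/4$, $\delta=\min\{\epsilon,\eta\}/4$ and $n=\lceil1/\delta\rceil$. Choose $H>2a$ with
$$\exp\big(-\kappa(H-2a)/(4a^2)\big)\le\delta,$$
and choose $L\ge(nH+2a)/\delta$. When $\theta\ge2\kappa$, the hurdle satisfies $\vartheta\ge\kappa$ and $\theta-2\kappa\le\vartheta\le\theta-\kappa$.

A bet changes the surplus by at most $2a$. With allowance $jH$, the surplus therefore always exceeds $-jH-2a$. If $N$ bets are taken in the block, the DM's realized payoff is at least
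$$\vartheta N-nH-2a\ \ge\ \vartheta N-\delta L.\tag{14}$$
Commissions are at most $N$, so (B3) holds for every strategy.

Let $U(\vartheta,j)\in[0,L]$ be the maximal expected commission given the announcement $(\vartheta,j)$. The rule also makes sense for $j=0$, when it takes no bets and $U(\vartheta,0)=0$.

Given the announcement $(\vartheta,j)$, let the advisor privately simulate an optimal strategy against the rule with the smaller allowance $(j-1)H$. He can do so because he observes all states. Whenever the simulated DM bets, the advisor recommends that bet. In every other period, he recommends a best bet if $\mathrm{val}_t\ge\vartheta+\kappa$, and $\varnothing$ otherwise. Call the bets of the second kind *added* bets.

The surplus from the simulated bets always exceeds $-(j-1)H-2a$. Each added bet contributes a surplus with conditional mean at least $\kappa$. By Lemma 5.1, with probability at least $1-\delta$ the surplus from the added bets always exceeds $-(H-2a)$. On this event the total surplus stays above $-jH$, and the DM follows every recommendation.

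The expected commission is thus at least $U(\vartheta,j-1)-\delta L$. Averaging over $j$, the shortfall from the optimum is at most
$$\delta L+\frac1n\sum_{j=1}^n\big(U(\vartheta,j)-U(\vartheta,j-1)\big)\ \le\ \delta L+\frac Ln\ \le\ 2\delta L .$$
This proves (B1).

On the same event, the DM bets in every period with $\mathrm{val}_t\ge\theta$, because $\theta\ge\vartheta+\kappa$. By (14), his expected payoff given $\theta$ is at least
$$\theta\,E\big|\{t\le L:\mathrm{val}_t\ge\theta\}\big|-(2\kappa+2\delta)L .$$
This bound also holds for $\theta<2\kappa$, when his payoff is zero. Integrating with respect to $\pi$ gives $P\ge G_L-\eta L$, which is (B2). Lemma 3.3 completes the proof. $\blacksquare$
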